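# When Does the Gaussian Likelihood Orient a Mixed Causal Pair?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The causal direction between a continuous and a discrete variable is identifiable for generic noise distributions, but in the mixed nonlinear causal model it is estimated with a Gaussian likelihood. In this paper, we ask for which noise distributions this likelihood never prefers the wrong direction. For a continuous cause and an effect with $K$ classes, we prove that the cause must be strictly sub-Gaussian and must share with a Gaussian its first $4K-3$ moments if $K$ is even, and its first $4K-1$ moments if $K$ is odd. Both numbers are exact: for every $K\ge2$, we construct a smooth noise distribution that differs from the Gaussian at the next moment and is oriented correctly under every nonconstant mechanism. The same threshold governs when a $K$-component Gaussian mixture with a common variance can fail to fit better than a single Gaussian. For a discrete cause, every non-Gaussian noise of finite variance reverses all sufficiently weak effects.**

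***Index Terms*—causal discovery, mixed data, misspecified likelihood, Gaussian mixture, Gauss–Hermite quadrature**

## I. Introduction

Causal discovery with structural equation models needs both an identifiability theorem and an estimator. The theorem often allows general noise, while the estimator maximizes a Gaussian likelihood. Identifiability then gives no guarantee that the estimator finds the true direction, even with unlimited data.

The mixed nonlinear causal model (MNCM) of Wei and Feng [1] is such a case. They show that a continuous–binary pair is identifiable for generic noise. They learn the causal order with a Gaussian likelihood, following [2], and report good performance under uniform and Gaussian mixture noise. Later work gives other identifiability conditions and estimators for mixed data [3]–[5]. For continuous variables, misspecified likelihoods are known to reverse some edges [6], [7]. To our knowledge, it has not been determined which noise distributions, if any besides the Gaussian, rule out such reversals for mixed pairs.

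The closest mathematical work concerns source coding and mixtures. With no limit on the number of classes, the question reduces to the classical fact that the Gaussian is the hardest source to compress [8]. With a fixed number of classes, the variational identity behind the EM algorithm [9] turns it into a question about mixture likelihoods. There, Lindsay's directional derivative [10] detects a large moment generating function, and expansions for two components involve the third and fourth Hermite polynomials [11]. These are the ingredients of our necessary condition for $K=2$. Mixtures built on Gauss–Hermite nodes were used to imitate a Gaussian in [12], [13], and we borrow that construction.

In this paper, we find the exact number of Gaussian moments that the likelihood requires, for every number of classes. A law with $K$ atoms can match only $2K-1$ Gaussian moments, yet the threshold is about $4K$. The reason is that a mixture gains linearly from a non-Gaussian moment of the cause and pays only quadratically for its own departure from the Gaussian. The dependence on the parity of $K$ comes from the signs of certain quadrature errors, which we determine. We also prove a converse that holds uniformly over all mechanisms, and we treat discrete causes. All results concern the population score.

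## II. Likelihood Orientation of Mixed Pairs

We first define the score, and then reduce its reliability to a property of the noise distribution.

### A. Model and score

Let $X$ have finite positive variance, and let $Y$ take values in $\{1,\dots,K\}$, $K\ge2$. A *mechanism* is a family of positive smooth functions $p_y(x)$ with $\sum_yp_y(x)=1$. It is *logistic* if $p_y(x)\propto e^{\alpha_y+\beta_yx}$. For $K=2$, every mechanism has the threshold form $p_1=\Phi\circ f$ of [1], and $f$ is nonlinear for a nonconstant logistic mechanism.

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. The variable $Z$ is standard normal and independent of all others, and $D$ denotes Kullback–Leibler divergence.

*Definition 1:* **(Population Score)** *The score $\ell_{X\to Y}$ is the supremum of $\mathbb E\log[\varphi_\sigma(X-\mu)p_Y(X)]$ over $\mu$, $\sigma$ and mechanisms $p$. The score $\ell_{Y\to X}$ is the supremum of $\mathbb E\log[\pi_Y\varphi_\sigma(X-\mu_Y)]$ over class probabilities $\pi_y$, means $\mu_y$ and $\sigma$.*

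This is the population version of the likelihood in [1, Eq. (5)]. Carrying out the maximizations gives

$$\Delta(X,Y):=\ell_{X\to Y}-\ell_{Y\to X}=I(X;Y)+\tfrac12\log(1-\eta),\qquad \eta=\frac{\operatorname{Var}\mathbb E[X|Y]}{\operatorname{Var}X},\tag{1}$$

where $I$ is mutual information. The score prefers $X\to Y$ when $\Delta>0$ and $Y\to X$ when $\Delta<0$. We call $\eta$ the *strength* of the edge. Since (1) is invariant under affine changes of $X$, we standardize a continuous cause to have mean zero and variance one.

*Definition 2:* **($K$-Reliable Noise)** *A variable $X$ is $K$-reliable if $\Delta(X,Y)\ge0$ whenever $Y$ is generated from $X$ by a mechanism with $K$ classes.*

### B. Reliability

**$X$ is the cause.** Let $\mathcal Q_K$ be the set of densities $q(x)=\sum_{y=1}^K\pi_y\varphi_\sigma(x-\mu_y)$ with all $\pi_y>0$. The means may coincide, so these sets increase with $K$. Put

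$$L_X(q)=\mathbb E\log\frac{q(X)}{\varphi(X)}.$$

The following criterion is an application of the identity in [9].

*Theorem 1: A standardized $X$ is $K$-reliable if and only if $L_X(q)\le0$ for all $q\in\mathcal Q_K$. Otherwise, some logistic mechanism has $\Delta<0$.*

*Proof:* Let $Y$ be generated by $p$. For $q\in\mathcal Q_K$, the posterior $\tilde p_y(x)=\pi_y\varphi_\sigma(x-\mu_y)/q(x)$ is a logistic mechanism, and

$$\mathbb E\log[\pi_Y\varphi_\sigma(X-\mu_Y)]-\ell_{X\to Y}=L_X(q)-\mathbb E\,D\big(p(X)\,\|\,\tilde p(X)\big).\tag{2}$$

The left side attains its maximum $-\Delta$ at the *fitted mixture*, which has the true class probabilities, the true class means and $\sigma^2=1-\eta$. Hence $\Delta\ge-L_X(q)$ for this mixture. Conversely, given any $q$, the choice $p=\tilde p$ gives $\Delta\le-L_X(q)$. ■

**$Y$ is the cause.** In this direction, no non-Gaussian noise avoids reversals. The proof combines the weak-signal expansion of mutual information [14] with the equality case of the Cramér–Rao bound, in a form that needs no density.

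*Theorem 2: Let $X=t\,g(Y)+\epsilon$, where $g(Y)$ and $\epsilon$ are standardized and $\epsilon$ is independent of $Y$. If $\epsilon$ is not Gaussian, then $\Delta(X,Y)>0$ for all sufficiently small $t\ne0$.*

*Proof:* The characteristic function $\chi$ of $\epsilon$ does not solve $\chi'(u)=-u\chi(u)$. Hence some $v(x)=\cos ux$ or $v(x)=\sin ux$ has $\mathbb E[v'(\epsilon)-\epsilon v(\epsilon)]\ne0$. For $h(x)=x+av(x)$, with $a$ small and of the appropriate sign,

$$J:=2\mathbb Eh'(\epsilon)-\mathbb Eh(\epsilon)^2=1+2a\,\mathbb E[v'(\epsilon)-\epsilon v(\epsilon)]-a^2\mathbb Ev(\epsilon)^2>1.$$

The function $\Lambda(z)=\log\mathbb Ee^{zg(Y)}$ satisfies $\Lambda(z)=z^2/2+o(z^2)$ and $0\le\Lambda(z)\le Cz^2$. Using the trial mechanism $p_y(x)\propto\mathbb P(Y=y)e^{tg(y)h(x)}$ and dominated convergence,

$$I(X;Y)\ge t\,\mathbb E[g(Y)h(X)]-\mathbb E\Lambda(th(X))=Jt^2/2+o(t^2).$$

On the other hand, $-\frac12\log(1-\eta)=\frac12\log(1+t^2)\le t^2/2$. ■

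## III. The Moment Threshold

We now return to a continuous cause. Let $H_j$ be the monic Hermite polynomials, so that $e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$. For $X$ with all moments finite, let $n(X)$ be the least $j\ge1$ with $\mathbb EH_j(X)\ne0$, or $\infty$ if there is none. Equivalently, $n(X)$ is the order of the first moment in which $X$ differs from $Z$. Define

$$N_K=\begin{cases}4K-2,&K\text{ even},\\4K,&K\text{ odd}.\end{cases}\tag{3}$$

### A. Quadrature signs

Let $G_m$ follow the Gauss–Hermite law on the $m$ zeros of $H_m$. We use three standard facts [15]:

- It is the only law with at most $m$ atoms whose first $2m-1$ moments are Gaussian.
- No law with at most $m$ atoms has its first $2m$ moments Gaussian.
- By the quadrature error formula, $\mathbb EG_m^{2m}<\mathbb EZ^{2m}$, and $\mathbb Ee^{tG_m}<e^{t^2/2}$ for $t\ne0$.

We also need the sign of the quadrature error at about twice the degree of exactness.

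*Lemma 1: Let $K\ge2$.*

*(a) For every even $n$ with $4\le n<N_K$, there is a variable $A$ with at most $K$ values whose first $n/2$ moments are Gaussian and which satisfies $\mathbb EH_n(A)<0$.*

*(b) If $K$ is even, then $\mathbb EH_{4K-2}(G_K)>0$.*

The proof is in the appendix. The idea is that $H_n$ oscillates about twice as fast as $H_m$ when $n$ is close to $4m$, so it has the same sign at all central zeros of $H_m$.

### B. Necessary conditions

*Theorem 3: If a standardized $X$ is $K$-reliable, then*

$$\mathbb Ee^{tX}\le e^{t^2/2}\ \text{ for all real }t,\qquad\text{and}\qquad n(X)\ge N_K.\tag{4}$$

*If (4) fails, there are logistic mechanisms of arbitrarily small strength with $\Delta<0$.*

*Proof:* Suppose that the first condition fails at $t$, and take $q=(1-\pi)\varphi+\pi\varphi(\cdot-t)$. By monotone convergence, as $\pi\downarrow0$,

$$L_X(q)/\pi\to\mathbb Ee^{tX-t^2/2}-1\in(0,\infty].$$

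By (2), the posterior mechanism has $\Delta<0$ for small $\pi$. If $B$ is the event that the rare class is drawn, then $\eta\le\mathbb E[X^2;B]/(1-\mathbb P(B))\to0$. Splitting the other class into $K-1$ copies changes neither $\Delta$ nor $\eta$.

Now suppose that the first condition holds and $n=n(X)<N_K$. With $a_j=\mathbb EH_j(X)$, we have

$$\sum_{j\ge n}a_jt^j/j!=\mathbb Ee^{tX-t^2/2}-1\le0.\tag{5}$$

Thus $n$ is even, $n\ge4$ and $a_n<0$. Take $A$ from Lemma 1(a), and let $q_\tau\in\mathcal Q_K$ be the density of $\tau A+\sqrt{1-\tau^2}Z$. Mehler's formula [16] gives

$$\frac{q_\tau(x)}{\varphi(x)}=1+\sum_{j>n/2}\frac{\tau^j}{j!}\,\mathbb EH_j(A)\,H_j(x).$$

The square of the sum is $O(\tau^{n+2})$. Therefore $\log(q_\tau/\varphi)$ has the same Taylor polynomial of degree $n$ in $\tau$ as the sum.

To bound the remainder, write $q_\tau/\varphi$ as a finite sum of exponentials. For $|\tau|\le1/2$, each $\tau$-derivative of each exponent is $O(1+x^2)$. The derivatives of $\log(q_\tau/\varphi)$ are polynomials in these quantities and in the posterior probabilities. So the remainder is $O(\tau^{n+1}(1+x^2)^{n+1})$, and

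$$L_X(q_\tau)=\frac{a_n\,\mathbb EH_n(A)}{n!}\,\tau^n+O(\tau^{n+1})>0$$

for small $\tau>0$. The posterior mechanism has $\Delta<0$. It tends to a positive constant mechanism as $\tau\to0$, so $\eta\to0$. ■

### C. Sufficient conditions

For the converse, let $W$ be a standardized variable with

$$\mathbb Ee^{W^2/2}<\infty,\qquad\mathbb Ee^{tW}<e^{t^2/2}\ \ (t\ne0),\qquad n:=n(W)\ge N_K.\tag{6}$$

As in (5), $n$ is finite and even, and $a_n:=\mathbb EH_n(W)<0$.

The difficulty is that a mixture can approach $\varphi$ in many ways, since its means can merge and its weights can vanish at different rates. The next lemma covers all of them. We write $q\in\mathcal Q_K$ as the density of $M+\sigma Z$, where $M$ has at most $K$ values, and set

$$s=1-\sigma^2,\qquad\tau=\sqrt{|s|},\qquad u=q/\varphi-1,\qquad l=\min(n/2,2K).$$

*Lemma 2: Assume (6). Let $q_k\in\mathcal Q_K\setminus\{\varphi\}$ satisfy $s_k\to0$ and $\mathbb Eu_k(W)\ge0$. Then $\tau_k>0$ and $\mathbb Eu_k(W)=O(\tau_k^n)$. Moreover, for every compactly supported finite measure $\mu$ with more than $l$ support points,*

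$$\liminf_k\ \tau_k^{-l}\int|u_k|\,d\mu>0.\tag{7}$$

*Proof:* For a finite signed measure $\nu$, put $T_\nu(\theta,s)=\int\varphi_{\sqrt{1-s}}(x-\theta)\,d\nu(x)$. On $|s|\le1/2$, this function and all its derivatives are bounded, and it tends to zero uniformly as $|\theta|\to\infty$. It satisfies $\partial_sT_\nu=-\frac12\partial_\theta^2T_\nu$. Taylor's theorem therefore gives, for $|\theta|\le1$ and any fixed $i$,

$$T_\nu(\theta,s)=\sum_{j\le i}\frac{H_j(\theta,s)}{j!}\int H_j\varphi\,d\nu+O\big((|\theta|+\tau)^{i+1}\big).\tag{8}$$

Here $H_j(\theta,s)=j!\sum_{a+2b=j}\theta^a(-s/2)^b/(a!\,b!)$, so that $H_j(\tau x,\tau^2)=\tau^jH_j(x)$.

Let $P_W$ be the law of $W$. The measure $\nu=P_W/\varphi$ is finite by (6). With $F=T_\nu-1$, we have $\mathbb Eu_k(W)=\mathbb EF(M_k,s_k)$ and

$$F(\theta,s)=\frac{a_n}{n!}H_n(\theta,s)+O\big((|\theta|+\tau)^{n+1}\big).\tag{9}$$

By (6), $F(\theta,0)<0$ for $\theta\ne0$. Thus $\tau_k=0$ would force $q_k=\varphi$, which is excluded. Since $H_n(\theta,s)\ge\theta^n/2-C\tau^n$, there are constants $\rho,c,C>0$ such that, for small $|s|$,

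$$F(\theta,s)\le C\tau^n-c\theta^n\ \ (|\theta|\le\rho),\qquad F(\theta,s)\le-c\ \ (|\theta|>\rho).\tag{10}$$

This proves $\mathbb Eu_k(W)=O(\tau_k^n)$. As $\mathbb EF(M_k,s_k)\ge0$, it also gives

$$\mathbb E[M_k^n;|M_k|\le\rho]+\mathbb P(|M_k|>\rho)=O(\tau_k^n).\tag{11}$$

Suppose that (7) fails, and pass to a subsequence with $\int|u_k|d\mu=o(\tau_k^l)$. The variables $A_k=\tau_k^{-1}M_k\mathbf 1\{|M_k|\le\rho\}$ have bounded $n$-th moments. Along a further subsequence, $s_k$ has a constant sign $\varsigma$, and $A_k$ converges in law to some $A$ with at most $K$ values. All moments of order below $n$ converge.

The polynomials $H_0,\dots,H_l$ are linearly independent in $L^2(\mu)$. For $1\le j\le l$, choose a polynomial $g_j$ with $\int g_jH_i\,d\mu=j!\,\mathbf 1\{i=j\}$ for $0\le i\le l$. Apply (8) to $\nu_j=g_j\mu/\varphi$. With (11) and Hölder's inequality, this yields

$$\int g_ju_k\,d\mu=\mathbb ET_{\nu_j}(M_k,s_k)=\tau_k^j\,\mathbb EH_j(A_k,\varsigma)+O(\tau_k^{l+1}).$$

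The left side is $o(\tau_k^l)$, so $\mathbb EH_j(A,\varsigma)=0$ for $1\le j\le l$. For $j=2$ this says $\mathbb EA^2=\varsigma$. Hence $\varsigma=1$, and the first $l$ moments of $A$ are Gaussian.

This is impossible if $l=2K$. The only other case is that $K$ is even and $n=4K-2$. Then $l=2K-1$, so $A$ has the law of $G_K$. By (10), we can choose $R$ larger than every atom of $G_K$ such that $F(\theta,s_k)\le0$ for $|\theta|\ge R\tau_k$ and large $k$. Now (9) and Lemma 1(b) give

$$\limsup_k\tau_k^{-n}\mathbb EF(M_k,s_k)\le\lim_k\tau_k^{-n}\mathbb E\big[F(M_k,s_k);|M_k|<R\tau_k\big]=\frac{a_n}{n!}\mathbb EH_n(G_K)<0.$$

This contradicts $\mathbb Eu_k(W)\ge0$. ■

*Theorem 4: Let $W$ satisfy (6), and consider effects $Y$ with $K$ classes that are not independent of their cause.*

*(a) There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, a cause with law $(1-\lambda)\mathcal N(0,1)+\lambda P_W$ has $\Delta>0$ under every mechanism.*

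*(b) If $n(W)>4K$, there is $\eta_0>0$ such that the cause $W$ itself has $\Delta>0$ under every mechanism of strength at most $\eta_0$.*

*Proof:* (a) We claim that $L_W(q)\le C\,D(\varphi\|q)$ on $\mathcal Q_K$ for some $C$. Otherwise, there are $q_k\ne\varphi$ with $L_W(q_k)>kD(\varphi\|q_k)$. Let $e_K>0$ be the least mean squared distance from $Z$ to a set of $K$ points. Bounding $q$ by its nearest Gaussian component gives

$$L_W(q)\le\tfrac12-\log\sigma,\qquad D(\varphi\|q)\ge\frac{e_K}{2\sigma^2}+\log\sigma-\tfrac12.$$

Hence $\sigma_k$ stays in a compact subset of $(0,\infty)$, $L_W(q_k)$ is bounded, and $D(\varphi\|q_k)\to0$. The variables $M_k$ are then tight. Any limit point $(M,\sigma)$ has $M$ finitely valued and $M+\sigma Z\sim\mathcal N(0,1)$. Comparing characteristic functions gives $\sigma=1$, so $s_k\to0$.

Since $\log(1+u)\le u$, Lemma 2 applies, and $kD(\varphi\|q_k)<\mathbb Eu_k(W)=O(\tau_k^n)$. By Pinsker's inequality, $\int_{-1}^1|u_k|\varphi=o(\tau_k^{n/2})$. This contradicts (7) and proves the claim.

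For $X$ with the law in (a) and $\lambda<1/(1+C)$, we obtain

$$L_X(q)=-(1-\lambda)D(\varphi\|q)+\lambda L_W(q)<0\qquad(q\ne\varphi).$$

If $\eta>0$, the fitted mixture is not $\varphi$, and (2) gives $\Delta>0$. If $\eta=0$, then $\Delta=I(X;Y)>0$.

(b) Suppose that there are mechanisms with $\Delta\le0$ and $\eta_k\to0$. Then $\eta_k>0$, and their fitted mixtures satisfy $q_k\ne\varphi$, $s_k=\eta_k$ and $L_W(q_k)\ge0$. The first $4K$ moments of $W$ are Gaussian, so the restriction $\mu$ of $P_W$ to some compact interval has more than $2K$ support points. The $u_k$ are uniformly bounded on this interval. By Lemma 2,

$$c\int u_k^2\,d\mu\le\mathbb E\big[u_k(W)-\log(1+u_k(W))\big]\le\mathbb Eu_k(W)=O(\tau_k^n).$$

Thus $\int|u_k|d\mu=O(\tau_k^{n/2})=o(\tau_k^{2K})$, which contradicts (7). ■

Theorems 3 and 4 together give the exact threshold.

*Corollary 1: There is a $K$-reliable $X$ with $n(X)=n<\infty$ if and only if $n$ is even and $n\ge N_K$. It can be chosen with a positive analytic density, and with $\Delta>0$ under every nonconstant mechanism. Only the Gaussian is $K$-reliable for all $K$.*

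*Proof:* Necessity follows from Theorem 3 and (5). For sufficiency, $W=(G_{n/2}+Z)/\sqrt2$ has $n(W)=n$ and satisfies (6), so Theorem 4(a) applies. The Gaussian is reliable because $L_Z(q)=-D(\varphi\|q)$. A law that is reliable for all $K$ has all Gaussian moments, and is therefore Gaussian. ■

By Theorem 1, Corollary 1 also describes the laws for which no Gaussian mixture with $K$ components and a common variance has a higher expected log-likelihood than the best single Gaussian.

### D. Causal order learning

The order search of [1] scores fully connected DAGs. Its demand on the noise grows exponentially with the number of binary effects.

*Corollary 2: Let a standardized continuous root $X$ be followed by binary variables $Y_1,\dots,Y_b$ in a fully connected DAG. The true order maximizes the population score for all mechanisms if and only if $X$ is $2^b$-reliable. This requires the first $2^{b+2}-3$ moments of $X$ to be Gaussian, and does not require the next one to be.*

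*Proof:* By the chain rule, the binary mechanisms jointly range over all mechanisms with $2^b$ classes. Consider an order that places exactly the variables $Y_S$ before $X$. By the chain rule for entropy, its score is that of the true order minus $\Delta(X,Y_S)$. Since $\mathcal Q_{2^{|S|}}\subseteq\mathcal Q_{2^b}$, Theorem 1 and Corollary 1 give the result. ■

## IV. Examples

Table I lists the threshold. Uniform, Laplace, logistic and exponential causes all fail at $K=2$, because their fourth moments are not Gaussian. The same holds for the symmetric two-component Gaussian mixtures used in [1].

TABLE I. Number of Gaussian moments required of a $K$-reliable cause.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $N_K-1$ | 5 | 11 | 13 | 19 | 21 | 27 | 29 |

The reversals in Theorems 2 and 3 use weak edges. Two calculations with uniform noise show that strong edges can be reversed too.

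### A. Uniform cause

Let $X$ be uniform on $[-1,1]$, and let $Y$ be binary with $p_1(x)=(1+e^{-\beta x})^{-1}$. The two class-conditional laws are different and have the same bounded support. So no backward additive model exists, whatever its noise.

As $\beta\to\infty$, we have $\eta=3(\mathbb E[X\tanh(\beta X/2)])^2=3/4-O(\beta^{-2})$, while the conditional entropy of $Y$ given $X$ is at least $c/\beta$. By (1), $\Delta\le-c/\beta+O(\beta^{-2})$. The score therefore reverses this identifiable edge for all large $\beta$.

### B. Binary cause with uniform noise

Let $Y=\pm1$ with equal probabilities, and let $X=tY+\epsilon$ with $\epsilon$ uniform on $[-\sqrt3,\sqrt3]$. For $0\le t\le\sqrt3$,

$$\Delta=\frac{t\log2}{\sqrt3}-\frac12\log(1+t^2).$$

This vanishes at both endpoints, and its derivative changes sign once, from positive to negative. Thus the score reverses every nonzero effect for which the two classes overlap, that is, whenever $0<\eta<3/4$.

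## V. Conclusion

In this paper, we determined how many Gaussian moments a continuous cause needs for the MNCM likelihood never to reverse its edge to a $K$-class effect. The answer is $4K-3$ for even $K$ and $4K-1$ for odd $K$. For a discrete cause, no non-Gaussian noise of finite variance avoids reversals. The robustness observed in the simulations of [1] therefore does not extend to all mechanisms. Our converse assumes (6), and its constants $\lambda_0$ and $\eta_0$ are not explicit.

## Appendix

*Proof of Lemma 1:* For real $c$, consider the symmetric tridiagonal matrix with diagonal $(0,\dots,0,c)$ and off-diagonal entries $\sqrt1,\dots,\sqrt m$. Let $R_{m,c}$ follow its spectral measure at the first coordinate vector. This is a Gauss–Radau law [15]: its $m+1$ atoms are the zeros of $H_{m+1}-cH_m$, and its first $2m$ moments are Gaussian.

We show that, for $m\ge2$,

$$(-1)^{n/2+m+1}\,\mathbb EH_n(A)>0\tag{12}$$

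in the following cases.

- Case I: $A=G_m$, with $n\in\{4m-4,4m-2\}$ for even $m$, and $n\in\{4m-6,4m-2\}$ for odd $m$.
- Case II: $m$ is even, $n=4m$, and $A=R_{m,c}$ for a suitable $c$.

Case I contains part (b). For part (a), let $m$ be even. The degrees $4m-4$, $4m-2$, $4m$ and $4m+2$ are handled by $G_m$, $G_{m+1}$, $R_{m,c}$ and $G_{m+1}$, respectively. These laws have enough Gaussian moments, and those with at most $K$ atoms cover all even $n$ with $4\le n<N_K$.

**Small $m$.** Reduce $H_n$ modulo the node polynomial, using $H_{j+1}=xH_j-jH_{j-1}$. The coefficient of $H_0$ in the remainder is $\mathbb EH_n(A)$. This gives Table II, which proves (12) for $m\le5$.

TABLE II. Exact values for $m\le5$.

| $A$ | $n$ | $\mathbb EH_n(A)$ | $A$ | $n$ | $\mathbb EH_n(A)$ |
|---|---|---|---|---|---|
| $G_2$ | 4 | −2 | $G_4$ | 12 | −10368 |
| $G_2$ | 6 | 16 | $G_4$ | 14 | 172800 |
| $R_{2,3}$ | 8 | −108 | $R_{4,5}$ | 16 | −2172000 |
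| $G_3$ | 6 | −6 | $G_5$ | 14 | −102600 |
| $G_3$ | 10 | −1134 | $G_5$ | 18 | −45435000 |

**The nodes for $m\ge6$.** Put $\omega=\sqrt{m+1/2}$, $\Omega=\sqrt{n+1/2}$ and

$$d=2\omega-\Omega=\frac{4m-n+3/2}{2\omega+\Omega}.$$

Then $\omega>2.5$ and $\Omega^2\ge20.5$. Also $0<d\le0.75$ in Case I, and $0<d\le0.15$ in Case II.

In Case II, let $\xi$ be the largest zero of $H_n$, and choose $c=H_{m+1}(\xi)/H_m(\xi)$. The last $5\times5$ block of the Jacobi matrix of $H_n$ has off-diagonal entries at least $\sqrt{n-4}$. Hence $\xi\ge\sqrt{3(n-4)}\ge3\omega$. Since $3-1/2.6>2.6$, the recurrence gives $H_j(\xi)/H_{j-1}(\xi)\ge2.6\omega$ for $1\le j\le m+1$ by induction. In particular, $c\ge2.6\omega$.

The atom $\xi$ contributes zero to $\mathbb EH_n(A)$ and has mass at most $\xi^{-2}<0.02$. We discard it. In Case I, we retain all atoms.

By Gershgorin's theorem, the zeros of $H_j$ satisfy $x^2\le4j-6$ for $j\ge3$. In Case II, interlacing and $c>0$ place the retained atoms between the smallest zero of $H_{m+1}$ and the largest zero of $H_m$. So in both cases every retained atom satisfies

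$$x^2\le\min(4m,\Omega^2).\tag{13}$$

**Amplitude and phase.** We use the classical Prüfer substitution. The even function $U=e^{-x^2/4}H_n/H_n(0)$ solves $U''+QU=0$ with $Q=\Omega^2-x^2/4$ [16]. Write $U=r\cos\psi$ and $U'=-\Omega r\sin\psi$, with $r(0)=1$ and $\psi(0)=0$.

On $0\le x<2\Omega$, the function $QU^2+U'^2$ decreases and $U^2+U'^2/Q$ increases. Hence $Q/\Omega^2\le r^2\le\Omega^2/Q$. For $x^2\le\Omega^2$, it follows that

$$r<1.16,\qquad|r-1|\le\frac{x^2}{4\Omega^2}\le\frac{x^2}{82}.\tag{14}$$

Similarly, write $V=e^{-x^2/4}H_m=\tilde r\cos\vartheta$ and $V'=-\omega\tilde r\sin\vartheta$. Then $2\vartheta(0)\equiv m\pi\pmod{2\pi}$, and

$$\psi'=\Omega-\frac{x^2\cos^2\psi}{4\Omega},\qquad\vartheta'=\omega-\frac{x^2\cos^2\vartheta}{4\omega}.$$

The phase difference $\delta=\psi-2(\vartheta-\vartheta(0))$ therefore satisfies $-d-x^2/(4\Omega)\le\delta'\le x^2/(2\omega)$. Integrating,

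$$|\delta(x)|\le\max\{d|x|+|x|^3/54,\ |x|^3/15\}.\tag{15}$$

At a retained atom, $\vartheta\equiv\pi/2-\alpha\pmod\pi$. In Case I, $\alpha=0$. In Case II, $V'/V=x/2-c$ at the atom, so $\alpha=\arctan(\omega/(c-x/2))$. In both cases,

$$(-1)^{m+1}U(x)=r\cos(\delta-2\alpha).$$

We claim that, at every retained atom,

$$(-1)^{m+1}U(x)\ge a\,(1-0.4x^2),\tag{16}$$

with $a=1$ in Case I and $a=0.54$ in Case II.

In Case I with $x^2\le6$, (15) gives $|\delta|\le0.87|x|$. By (14), $r\cos\delta\ge1-(0.379+1/82)x^2$, which implies (16).

In Case II with $|x|\le3$, we have $c-x/2\ge2\omega$, so $0<2\alpha\le2\arctan\frac12<0.93$. Also, (15) gives $|\delta|\le0.07+x^2/5$. Hence $r\cos(\delta-2\alpha)\ge\cos1-(1/5+1/82)x^2$, which implies (16).

At all remaining atoms, the right side of (16) is below $-1.4$, and (14) suffices.

**Summation.** Expand

$$e^{x^2/4}(1-0.4x^2)=1-\sum_{j\ge1}b_jx^{2j},\qquad b_j=\frac{1.6j-1}{4^j\,j!}>0.$$

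The mean of this function under $\mathcal N(0,1)$ is $\sqrt2/5>0.28$.

Let $\sum'$ run over the retained atoms $x$, with masses $w_x$. Then $\sum'w_x>0.98$, and $\sum'w_xx^{2j}\le\mathbb EZ^{2j}$ for $1\le j\le m$. For $j>m$, (13) gives $\sum'w_xx^{2j}\le(2m-1)!!\,(4m)^{j-m}$. Using Stirling's bound $(2m-1)!!\le\sqrt2(2m/e)^m$, we get

$$\sum_{j>m}b_j\sum\nolimits'w_xx^{2j}\le\frac{(2m-1)!!}{(4m)^m}\,1.6\,me^m\le1.6\sqrt2\,m\,2^{-m}<0.22$$

for $m\ge6$. Combining these bounds with (16),

$$(-1)^{m+1}\frac{\mathbb EH_n(A)}{H_n(0)}\ge a\sum\nolimits'w_xe^{x^2/4}(1-0.4x^2)>a\,(0.28-0.02-0.22)>0.$$

Since $H_n(0)$ has sign $(-1)^{n/2}$, this proves (12). ■
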